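# The Newtonian Property Requires Nearly Quadratic Memory: A Lower Bound for Almost Quadratic Functions at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimization method has the Newtonian property if it overcomes the part of the ill-conditioning that a linear change of coordinates would remove. Tovbis, Krutikov and Kazakovtsev proved this property for a subgradient method that stores an $n\times n$ metric matrix. We ask whether such storage is necessary. We consider randomized methods that receive exact values and gradients at points with $B$ binary digits on each side of the binary point. The functions are infinitely differentiable, and all their Hessians lie between $(1-\varepsilon)A$ and $(1+\varepsilon)A$. Here $\varepsilon>0$ is arbitrarily small, and $A$ is one unknown matrix with condition number $n^{O(\log n)}(B/\varepsilon)^{O(1)}$. We prove that a method keeping $S$ bits between evaluations, $n\le S\le cn^2/\log n$, needs $\Omega(n^2/\sqrt{S\log^3 n})$ evaluations to halve the initial error. For $\varepsilon=1/n$ and $\log^3n\le B\le n^2$, a nearly linear number of evaluations is therefore attainable with $n^2$ bits and not with fewer, up to logarithmic factors. A tradeoff with these exponents was known for general Lipschitz convex functions. Our result obtains it for functions whose only difficulty is a linear change of coordinates.

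**Keywords:** minimization; Newtonian property; limited memory; lower complexity bound; Wishart matrix

**MSC:** 90C25; 90C53; 90C60

## 1. Introduction

Let $f$ be a strongly convex function on $\mathbb R^n$ with a Lipschitz gradient and minimum value $f^*$. After a change of variables $\hat x=Vx$, it has a strong convexity constant $\rho_V$ and a gradient Lipschitz constant $L_V$. The ratio $L_V/\rho_V$ may be close to one even when the original problem is very badly conditioned. Tovbis, Krutikov and Kazakovtsev [1] call such ill-conditioning a removable linear background. They call the ability to eliminate it without knowing $V$ the Newtonian property.

For a subgradient method with rank-two metric correction, exact line search and the identity as initial metric, Theorem 7 of [1] gives an estimate of the form

$$f(x_k)-f^*\le (f(x_0)-f^*)\exp\Big\{-\frac{\rho_V^2}{L_V^2}\Big(\frac{a_1k}{n}-a_2\ln\operatorname{cond}(VV^T)\Big)\Big\}. \tag{1}$$

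The constants $a_1,a_2>0$ depend on the correction parameters. Thus, the background costs $O(n\ln\operatorname{cond}(VV^T))$ iterations. Quasi-Newton methods are treated in [2]. Both kinds of method keep a full matrix. For large problems, one would want an estimate like (1) for a method that keeps a few vectors, in the manner of L-BFGS [3]. We show that this is impossible at finite precision.

Woodworth and Srebro [4] asked how memory affects the oracle complexity of convex optimization. For Lipschitz convex functions, the first superlinear lower bound was proved in [5]. It was extended to all subquadratic memory sizes in [6] for deterministic methods and in [7] for randomized ones. The strongest randomized bound known to us is due to Menart, Nikolov and Shamir [8]: with $S$ bits, $\tilde\Omega(n^2/\sqrt S)$ evaluations are needed. Larger bounds hold for feasibility problems with a separation oracle [9,10]. Lower bounds for quadratic functions and matrix–vector products, such as [11,12], do not restrict memory and cannot exceed order $n$.

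These results leave open what is needed to remove a linear background. The hard functions of [5–7] are maxima of affine functions, in which one term hides the others. When $L_V/\rho_V\approx1$, the Hessian at any single point already determines a good coordinate system. To our knowledge, no superlinear bound under a memory restriction was known for such functions with exact values and gradients.

Our main result, Theorem 3, is the lower bound

$$T=\Omega\big(n^2/\sqrt{S\log^3n}\big),\qquad n\le S\le cn^2/\log n,$$

on the number of evaluations a randomized method needs to halve the error on functions with $L_V/\rho_V\le(1+\varepsilon)/(1-\varepsilon)$. The exponents are those of [8], while the functions are arbitrarily close to quadratics. The result has two restrictions that the bound of [8] does not have. Query points have $B$ binary digits on each side of the binary point, and the condition number in the original coordinates is $n^{O(\log n)}(B/\varepsilon)^{O(1)}$ rather than polynomial. Only the logarithm of this number enters (1).

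The proof has two main ingredients. The first is a random matrix with a large kernel, for which finding $k$ approximate null vectors with $cn/\log n$ exact products succeeds with probability $e^{-\Omega(nk)}$. The second is a small oscillation of the Hessian that conceals a quadratic term, except along differences of query points that are approximate null vectors.

Several ideas come from earlier work. The large penalty on a random subspace, and the division of a run into blocks with given starting memory, come from [5]. Layers of decreasing scale appear in [9,13], and the conditioning of a Wishart matrix on adaptive products in [11]. The oscillation combines Whitney's extension construction [14] with the Laplace mechanism of differential privacy [15].

Section 2 describes the functions and methods, and records what quadratic memory achieves. Sections 3 and 4 develop the two ingredients. The lower bound is proved in Section 5, and Section 6 summarizes its scope.

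## 2. Removal of the Linear Background by Methods with Bounded Memory

Throughout, $\log=\log_2$, and $\|\cdot\|$ is the Euclidean or operator norm. The dimension $n$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Condition 1.** *Let $K\ge2$ and $0<\varepsilon\le1/2$. The function $f\in C^\infty(\mathbb R^n)$ satisfies, for some symmetric matrix $A$ with $I\preceq A\preceq KI$,*

$$(1-\varepsilon)A\preceq\nabla^2f(x)\preceq(1+\varepsilon)A\qquad\forall x\in\mathbb R^n. \tag{2}$$

*It is normalized by $f(0)=0$, $\|\nabla f(0)\|=1$ and $f^*\le-1/8$.*

Denote this class by $\mathcal F(K,\varepsilon)$. For $V=A^{1/2}$ we have $L_V/\rho_V\le(1+\varepsilon)/(1-\varepsilon)$. Hence (1) guarantees that the error is halved in $O(n\log K)$ iterations for fixed correction parameters.

We use the memory model of [4], with query points in the grid

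$$\mathcal X_B=\{x\in2^{-B}\mathbb Z^n:\ \|x\|_\infty\le2^B\}.$$

A deterministic *$(S,T,B)$-method* has states $z_t\in\{0,1\}^S$, with $z_1$ fixed, and proceeds by

$$x_t=\chi_t(z_t)\in\mathcal X_B,\qquad z_{t+1}=\zeta_t\big(z_t,f(x_t),\nabla f(x_t)\big),\qquad t=1,\dots,T. \tag{3}$$

Its output is $\hat x=\chi_{T+1}(z_{T+1})\in\mathbb R^n$. The maps $\chi_t,\zeta_t$ are arbitrary Borel maps, defined for all arguments. The oracle's answers are exact, and computation within a step is unrestricted.

A randomized method is a random choice of a deterministic one, so random bits are not charged to memory. The method *succeeds* if it halves the error of the point $0$, that is, if $f(\hat x)\le f^*/2$.

The following theorem is the benchmark for our lower bound. It is the center-of-gravity bound of [4], adapted to the grid.

**Theorem 1.** *There is an absolute constant $C$ such that, for $B\ge C\log(nK)$, some deterministic $(S,T,B)$-method with $T=O(n\log K)$ and $S=O(n^2\log^2(nK))$ succeeds on every $f\in\mathcal F(K,\varepsilon)$.*

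**Proof of Theorem 1.** The minimizer $x^*$ lies in the ball $\mathcal B$ of radius 2 about the origin, and $\|\nabla f\|\le4K$ on $\mathcal B$. Put $\delta=10^{-3}$. For any $y\in\mathcal B$, a query at the nearest grid point gives $f(y)$ and $\nabla f(y)$ to accuracy $\delta$, using $O(\log(nK))$ bits per number. The method stores all these rounded answers.

Starting from $\mathcal B$, it queries the center of gravity $y_t$ of the current body and retains the half-space $\langle\tilde g_t,x-y_t\rangle\le0$, where $\tilde g_t$ is the stored gradient. The centers can be recomputed from the stored data. If $\tilde g_t=0$, then $f(y_t)\le f^*+4\delta$, and the method stops.

Otherwise, each step multiplies the volume by at most $1-1/e$ [16]. Within $O(n\log K)$ steps, some point $y$ of $x^*+\frac{\delta}{16K}(\mathcal B-x^*)$ is cut off. At that step, convexity gives $f(y_t)\le f(y)+4\delta\le f^*+5\delta$. The center with the smallest stored value therefore has error at most $7\delta<1/16$. □

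## 3. Search for Null Vectors of a Layered Matrix

Fix the parameters

$$J=\lceil\log n\rceil,\qquad h=2\Big\lfloor\frac{n}{16(J+1)}\Big\rfloor,\qquad m=\lfloor h/4\rfloor,$$

$$R=n^3,\qquad\eta=n^{-40},\qquad\tau=n^{-60},\qquad\theta=\eta\tau^J.$$

Write $W\sim\mathcal W_q$ if $W=Y^TY$, where $Y$ is a $q\times n$ standard Gaussian matrix. This is the Wishart law with $q$ degrees of freedom. We use only $q=h$ and $q=h/2$.

Let $U=(u_1,\dots,u_d)$ have orthonormal columns, $d\le m$, and let $\mathcal U$ be their span. The product of a symmetric matrix with $U$ is an $n\times d$ matrix $N$ for which $M=U^TN$ is symmetric. Symmetry prescribes the inner products of column $t$ with $u_1,\dots,u_{t-1}$. Let $dN$ be the iterated Lebesgue measure on the remaining components of the columns. This definition also makes sense when $u_t$ is a Borel function of the preceding columns of $N$.

For $M\succ0$, define

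$$\omega(N)=\operatorname{tr}(NM^{-1}N^T),\qquad\nu(N)=\#\{\text{eigenvalues of }M\text{ not exceeding }\eta\}.$$

Otherwise, put $\omega(N)=\infty$. We first collect standard facts; compare [11,17].

**Lemma 1.** *Let $W\sim\mathcal W_q$.*

*(1) For fixed $U$, the matrix $N=WU$ has the density*

$$p_q(N)=c_{q,d}(\det M)^{(q-n-1)/2}e^{-\omega(N)/2},\qquad M\succ0. \tag{4}$$

*(2) We have $W=NM^{-1}N^T+W^\circ$, where $W^\circ$ is independent of $N$ and is Wishart on $\mathcal U^\perp$ with $q-d$ degrees of freedom.*

*(3) Formula (4) also gives the density of the responses when each $u_t$ is a Borel function of $Wu_1,\dots,Wu_{t-1}$.*

**Proof of Lemma 1.** The density of $M$ is proportional to $(\det M)^{(q-d-1)/2}e^{-\operatorname{tr}M/2}$ [17]. Given $YU$, the component of $N$ orthogonal to $\mathcal U$ consists of $n-d$ independent Gaussian rows with covariance $M$. Multiplying these densities gives (4).

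Let $\Pi$ be the orthogonal projector onto the range of $YU$. Then $NM^{-1}N^T=Y^T\Pi Y$ and $W^\circ=Y^T(I-\Pi)Y$. Given $YU$, the matrix $(I-\Pi)Y$ vanishes on $\mathcal U$, is standard Gaussian on $\mathcal U^\perp$, and is independent of $\Pi Y$. This proves statement (2).

For statement (3), apply statement (2) with $d=1$ to the successive remainders. Given the past, each remainder is Wishart on the complement of the earlier queries. The conditional density of each response is therefore the same continuous function as for fixed queries. The product of these densities is (4). □

The identity $N=(NM^{-1}N^T)U$, statement (2) and Markov's inequality give

$$\|M\|\le\|N\|\le\omega(N),\qquad\omega(WU)\le\operatorname{tr}W,\qquad\mathbb P(\operatorname{tr}W^\circ>R)\le1/n. \tag{5}$$

The next lemma concerns a sum $W_1+\tau W_2$. It will show that $b$ approximate null directions of $W_2$ are very unlikely to be found without finding more than $2b$ such directions of $W_1$.

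Fix $U$ and a response $\bar N$, and write $N_1=\bar N-\tau N_2$. Define

$$\alpha_b(\bar N)=\int p_h(N_1)p_h(N_2)\,\mathbf 1\{\omega(N_1),\omega(N_2)\le R,\ \nu(N_2)=b,\ \nu(N_1)\le2b\}\,dN_2,$$

$$\beta_q(\bar N)=\int p_h(N_1)p_q(N_2)\,\mathbf 1\{\omega(N_1),\omega(N_2)\le2R\}\,dN_2.$$

**Lemma 2.** *For all $U$, $\bar N$ and integers $b\ge1$,*

$$\alpha_b(\bar N)\le8n^{-hb/2}\big(\beta_h(\bar N)+\beta_{h/2}(\bar N)\big). \tag{6}$$

**Proof of Lemma 2.** Write $M_i=U^TN_i$.

*Step 1: an auxiliary sample.* Let $\kappa(Z\mid M)$ be the density of an $n\times d$ matrix $Z$ with independent centered Gaussian rows of covariance $M$. Say that $Z$ *fits* $M$ if

$$M/4\preceq Z^TZ/n\preceq4M.$$

Since $d\le n/16$, this has probability at least $1/2$, by the usual bounds on Gaussian singular values [18]. Put

$$F_Z(N)=p_h(N)\,\kappa(Z\mid U^TN)\,\mathbf 1\{\omega(N)\le2R\}.$$

Let $\mathcal E_Z$ be the set of $N_2$ that satisfy the conditions in $\alpha_b$ and for which $Z$ fits $M_1$. Then

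$$\alpha_b(\bar N)\le2\int\!\!\int_{\mathcal E_Z}F_Z(N_1)\,p_h(N_2)\,dN_2\,dZ. \tag{7}$$

Fix $Z$ with $\mathcal E_Z\neq\varnothing$. Let $\mathcal D\subset\mathbb R^d$ be spanned by the eigenvectors of $Z^TZ/n$ with eigenvalues at most $\eta/4$. Let $a=\dim\mathcal D$, let the columns of $O$ be an orthonormal basis of $\mathcal D$, and put $P=I-OO^T$. On $\mathcal E_Z$, the fitting inequalities give

$$a\le\nu(N_1)\le2b,\qquad M_1\succeq(\eta/16)P. \tag{8}$$

*Step 2: the weight $F_Z(N_1)$ depends essentially only on $N_2O$.* Let $N_2\in\mathcal E_Z$. Let $N_2'$ be another response with $N_2'O=N_2O$ and $\|N_2'\|\le2R$. Put

$$E=\tau(N_2-N_2'),\qquad N_1'=N_1+E,\qquad M_1'=U^TN_1'.$$

We have $E=EP$ and $\|E\|\le3R\tau$. Since $U^TE$ is symmetric, $U^TE=PU^TEP$. With $\delta=48R\tau/\eta=48n^{-17}$, inequality (8) yields

$$(1-\delta)M_1\preceq M_1'\preceq(1+\delta)M_1,\qquad\|EM_1^{-1/2}\|_F\le12\sqrt d\,R\tau\eta^{-1/2}\le\delta.$$

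Consequently,

$$\omega(N_1')\le(1-\delta)^{-1}\big(\sqrt{\omega(N_1)}+\delta\big)^2\le\omega(N_1)+O(R\delta)\le2R.$$

Up to a constant factor, $p_h(N)\kappa(Z\mid M)$ equals

$$(\det M)^{(h-2n-1)/2}\exp\{-\tfrac12\omega(N)-\tfrac12\operatorname{tr}(ZM^{-1}Z^T)\},$$

and $\operatorname{tr}(ZM_1^{-1}Z^T)\le4nd$. Passing from $N_1$ to $N_1'$ therefore decreases its logarithm by at most $O(n^3\delta)$. Thus $F_Z(N_1')\ge F_Z(N_1)/2$.

For $W\sim\mathcal W_q$, define

$$\Psi_q(N^\circ)=\mathbb E\big[F_Z(\bar N-\tau WU)\,\mathbf 1\{\omega(WU)\le2R\}\ \big|\ WUO=N^\circ\big],$$

using the conditional law in Lemma 1(2). Since $O(O^TM_2O)^{-1}O^T\preceq M_2^{-1}$, we have $\omega(N_2O)\le\omega(N_2)\le R$. By (5), given $WUO=N_2O$, the inequality $\operatorname{tr}W\le2R$ has probability at least $1/2$. Hence

$$F_Z(N_1)\le4\Psi_q(N_2O)\quad\text{on }\mathcal E_Z,\qquad q\in\{h,h/2\}. \tag{9}$$

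*Step 3: two cases.* Let $\Sigma$ be the Schur complement of $O^TM_2O$ in $M_2$, acting on $\mathcal D^\perp$. We claim that every $N_2\in\mathcal E_Z$ satisfies at least one of the following:

- (i) $\Sigma$ has at least $b/2$ eigenvalues not exceeding $\sqrt\eta$;
- (ii) $\det(O^TM_2O)\le n^{-3b}$.

There is a $b$-dimensional space of vectors $v$ with $\langle v,M_2v\rangle\le\eta\|v\|^2$. Write $v=v_1+v_2$ with $v_1\in\mathcal D$ and $v_2\perp\mathcal D$. Then $\langle v_2,\Sigma v_2\rangle\le\langle v,M_2v\rangle$.

Suppose (i) fails. On a subspace of dimension greater than $b/2$, the component $v_2$ is orthogonal to all eigenvectors of $\Sigma$ with eigenvalues at most $\sqrt\eta$. On this subspace, $\|v_2\|^2\le\sqrt\eta\|v\|^2$ and $\|v\|^2\le2\|v_1\|^2$. Therefore

$$\langle v_1,M_2v_1\rangle\le2\eta\|v\|^2+2R\|v_2\|^2\le8R\sqrt\eta\,\|v_1\|^2.$$

So $O^TM_2O$ has more than $b/2$ eigenvalues at most $8R\sqrt\eta$, and the others are at most $R$. By (8), its determinant is at most $R^{2b}(8\sqrt\eta)^{b/2}\le n^{-3b}$. This proves the claim.

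*Step 4: the contribution of case (i).* Under the density $p_h$, the matrix $\Sigma$ is independent of $N_2O$. It is Wishart of order $d-a$ with $h-a$ degrees of freedom.

Put $s=\lceil b/2\rceil$. In case (i), the principal minors of order $s$ of $\Sigma^{-1}$ sum to at least $\eta^{-s/2}$. There are at most $n^s$ of them, so one is at least $n^{19s}$.

The reciprocal of each such minor is a product of $s$ independent chi-square variables with $h-d+1,\dots,h-d+s$ degrees of freedom [17]. For $l\ge3h/4$,

$$\mathbb E(\chi_l^2)^{-h/4}=2^{-h/4}\,\frac{\Gamma(l/2-h/4)}{\Gamma(l/2)}\le1.$$

By Markov's inequality, case (i) has probability at most $n^{s-19sh/4}\le n^{-hb/2}$. By (9) with $q=h$ and independence, its contribution to the inner integral in (7) is at most

$$4n^{-hb/2}\,\mathbb E_h\Psi_h(WUO).$$

Here $\mathbb E_q$ refers to $W\sim\mathcal W_q$.

*Step 5: the contribution of case (ii).* This case is determined by $N_2O$ and requires $a\ge1$. By (4), the ratio of the densities of $WUO$ for $q=h$ and $q=h/2$ is

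$$\frac{\det(O^TM_2O)^{h/4}}{\mathbb E_{h/2}\det(O^TU^TWUO)^{h/4}}.$$

The denominator is at least one, by Jensen's inequality and the formula $\mathbb E_{h/2}\det(O^TU^TWUO)=\prod_{i<a}(h/2-i)$. In case (ii), the ratio is therefore at most $n^{-hb/2}$. By (9) with $q=h/2$, this case contributes at most

$$4n^{-hb/2}\,\mathbb E_{h/2}\Psi_{h/2}(WUO).$$

Finally, $\mathbb E_q\Psi_q(WUO)=\mathbb E_q[F_Z(\bar N-\tau WU)\mathbf 1\{\omega(WU)\le2R\}]$. The integral of this expression over $Z$ is $\beta_q(\bar N)$. Substitution in (7) proves (6). □

Define the *layered matrix*

$$G=\sum_{j=0}^J\tau^jW_j,\qquad W_j\sim\mathcal W_h\ \text{independent}. \tag{10}$$

Its law is orthogonally invariant, and its rank is at most $n/8$. Call $G$ *tame* if $\operatorname{tr}W_j\le R$ for all $j$. This has probability at least $1-1/n$ and implies $\|G\|\le2R$.

For a subspace $\mathcal U$, let $\nu_G(\mathcal U)$ be the number of eigenvalues of $U^TGU$ not exceeding $\theta$. Equivalently, it is the largest dimension of a subspace of $\mathcal U$ on which $\langle v,Gv\rangle\le\theta\|v\|^2$. It is monotone in $\mathcal U$.

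**Theorem 2.** *The layered matrix has the following properties.*

*(1) Let a deterministic Borel rule adaptively multiply $G$ by at most $m$ vectors, with span $\mathcal U$. Then, for every integer $k\ge1$,*

$$\mathbb P\big(G\text{ is tame},\ \nu_G(\mathcal U)\ge k\big)\le32Jn^{-hk/2}. \tag{11}$$

*(2) There is a measure $\mu$ of total mass at most $1/n$, supported on symmetric matrices of norm at most $4R$, such that for every fixed $U$ with $d\le m$ and every Borel function $\varphi\ge0$,*

$$\mathbb E\big[\varphi(GU)\,\mathbf 1\{G\text{ is tame},\ \nu_G(\mathcal U)\ge1\}\big]\le\int\varphi(G'U)\,d\mu(G'). \tag{12}$$

**Proof of Theorem 2.** Put $\nu_j=\nu(W_jU)$. Since $G\succeq\tau^JW_J$, the inequality $\nu_G(\mathcal U)\ge k$ implies $\nu_J\ge k$. The inequalities $\nu_{j-1}>2\nu_j$ cannot then hold for all $j$, because $\nu_0\le m<2^J$. At the largest $j\ge1$ where they fail,

$$\nu_j=b,\qquad\nu_{j-1}\le2b\qquad\text{for some }b\ge k. \tag{13}$$

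(1) By orthogonalizing the queries and adding further ones, assume that there are exactly $m$ and that they are orthonormal. Fix $j$ and $b$, and condition on all layers except $W_{j-1}$ and $W_j$. The rule then amounts to querying $W_{j-1}+\tau W_j$.

For fixed $W_j$, its responses $\bar N$ have density $p_h(\bar N-\tau W_jU)$, by Lemma 1(3) and translation invariance of Lebesgue measure. Here $U$ is determined by $\bar N$. By Tonelli's theorem and (5), the probability that $G$ is tame and (13) holds is at most $\int\alpha_b(\bar N)\,d\bar N$.

The same calculation with $W_j\sim\mathcal W_q$ shows that $\int\beta_q(\bar N)\,d\bar N\le1$. Lemma 2 thus bounds the probability by $16n^{-hb/2}$. Summing over $j$ and $b\ge k$ gives (11).

(2) Let $G^{j,q}$ be the matrix (10) with layer $j$ drawn from $\mathcal W_q$. Condition on the layers other than $j-1$ and $j$, and retain only the event that their traces are at most $R$. Multiply (6) by the corresponding value of $\varphi$ and integrate over $\bar N$.

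On the right side, the two remaining layers satisfy $\omega\le2R$. Given their products with $U$, both have trace at most $3R$ with probability at least $1/2$, by (5). In that case $\|G^{j,q}\|\le4R$. The contribution of (13) to the left side of (12) is therefore at most

$$16n^{-hb/2}\sum_{q\in\{h,h/2\}}\mathbb E\big[\varphi(G^{j,q}U)\,\mathbf 1\{\|G^{j,q}\|\le4R\}\big].$$

Take $\mu$ to be $32n^{-h/2}$ times the sum, over $j$ and $q$, of the laws of $G^{j,q}$ restricted to norm at most $4R$. This measure does not depend on $U$, and its mass is at most $64Jn^{-h/2}\le1/n$. □

## 4. Oscillations of Second Derivatives That Conceal a Quadratic Term

We need a fixed family of functions with two properties. Any combination with bounded coefficients should have a bounded Hessian. At the same time, a small change of the coefficients should reproduce any small consistent change of values and gradients on a finite set.

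**Lemma 3.** *There is an absolute constant $c_1\ge1$ with the following property. For every integer $H\ge n$, there is a finite family $\phi_i\in C^\infty(\mathbb R^{2n})$, $i\in\mathcal I$, such that $\phi_i(0)=0$, $\nabla\phi_i(0)=0$, and*

$$\ln|\mathcal I|\le H^{c_1},\qquad\sum_i\|\nabla^2\phi_i(y)\|\le H^{c_1}\quad\forall y. \tag{14}$$

*Moreover, let $y_0=0,y_1,\dots,y_T\in[-2^H,2^H]^{2n}$ satisfy $\|y_s-y_t\|_\infty\ge2^{-H}$ for $s\ne t$. Let $\ell_0=0,\ell_1,\dots,\ell_T$ be affine functions such that, for all $s,t$,*

$$\|\nabla\ell_s-\nabla\ell_t\|\le\gamma\|y_s-y_t\|,\qquad|\ell_s(y_s)-\ell_t(y_s)|\le\gamma\|y_s-y_t\|^2. \tag{15}$$

*Then there are coefficients $\upsilon_i$ with $\sum_i|\upsilon_i|\le\gamma(T+1)H^{c_1}$ such that $\sum_i\upsilon_i\phi_i$ has the same value and gradient as $\ell_t$ at $y_t$, for every $t$.*

**Proof of Lemma 3.** Put $D=2n$. The cubes of scale $l$ are the open cubes

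$$2^l\Big(z+\frac{j}{D+1}(1,\dots,1)+(0,1)^D\Big),\qquad z\in\mathbb Z^D,\quad j=0,\dots,D.$$

Each point lies in at most $D+1$ of them. Any one coordinate of a point is at distance less than $2^l/(2D+2)$ from the grid hyperplanes for at most one $j$. Since there are $D$ coordinates and $D+1$ shifts, every point lies in some cube at distance at least $2^l/(2D+2)$ from its boundary.

For each cube $\Omega$, take a product of smooth one-dimensional cutoffs, compactly supported in $\Omega$ and equal to one on this inner part. The sum of these products lies between $1$ and $D+1$. Dividing by the sum gives a partition of unity $\{\psi_\Omega\}$. Its derivatives of order $p\le2$ are bounded by $n^{O(1)}2^{-lp}$.

We use the scales $l=-H-1,\dots,H$. At scale $H+1$ we use the single set $\Omega=\mathbb R^D$, with $\psi_\Omega=1$.

Let $\Omega$ be a cube of scale $l\le H$ that meets $[-2^H,2^H]^D$, and let $y_\Omega$ be its center. For each set $\Omega'$ of scale $l+1$ that meets $\Omega$, include in the family the functions

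$$4^l\psi_\Omega\psi_{\Omega'},\qquad2^l(y-y_\Omega)_p\,\psi_\Omega\psi_{\Omega'},\quad p=1,\dots,D. \tag{16}$$

There are $2^{O(nH)}$ of them. Each has Hessian norm $n^{O(1)}$, and at most $(D+1)^3$ per scale are supported at a given point. This proves (14) for a sufficiently large $c_1$.

For the interpolation statement, assign to each $\Omega$ the function $\ell_\Omega=\ell_t$ for some $y_t\in\Omega$, or zero if there is no such point. At the top scale, choose $t=0$. Let $F_l=\sum_\Omega\psi_\Omega\ell_\Omega$, with the sum over scale $l$.

Then $F_{H+1}=0$. A cube of the finest scale contains at most one data point, so $F_{-H-1}=\ell_t$ near $y_t$. Also,

$$F_l-F_{l+1}=\sum_{\Omega,\Omega'}\psi_\Omega\psi_{\Omega'}(\ell_\Omega-\ell_{\Omega'}).$$

Discard the terms for which $\Omega\cap\Omega'$ contains no data point. They vanish near all the $y_t$, and at most $(T+1)(D+1)^2$ terms remain at each scale.

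In a remaining term, the two selected data points and $y_\Omega$ are within $O(\sqrt n\,2^l)$ of one another. By (15), the function $\ell_\Omega-\ell_{\Omega'}$ has gradient $O(\gamma\sqrt n\,2^l)$ and value $O(\gamma n4^l)$ at $y_\Omega$. The term is thus a combination of the functions (16), with absolute coefficients summing to $O(\gamma n)$. Summing over the scales gives the required bound.

Finally, subtract from each function (16) its affine Taylor polynomial at the origin. This does not change any Hessian. It also does not change the interpolant, whose value and gradient at $y_0=0$ are zero. □

## 5. On the Number of Evaluations Required with Bounded Memory

**Theorem 3.** *There are absolute constants $c_0,C_0,n_0>0$ such that the following holds. Let $n\ge n_0$, let $B\ge1$ be an integer, let $0<\varepsilon\le1/2$, and let*

$$K\ge n^{C_0\log n}(B/\varepsilon)^{C_0}. \tag{17}$$

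*There is a probability distribution on $\mathcal F(K,\varepsilon)$ under which every randomized $(S,T,B)$-method with*

$$n\le S\le\frac{c_0n^2}{\log n},\qquad T\le\frac{c_0n^2}{\sqrt{S\log^3n}} \tag{18}$$

*succeeds with probability at most $C_0/n$.*

**Proof of Theorem 3.** The distribution will not depend on the method, so it suffices to consider a deterministic method. By (18), we may assume $T+1\le n^2$.

*Step 1: the function.* Set

$$H=\lceil nB/\varepsilon\rceil,\qquad\sigma=H^{-2c_1-2},\qquad\lambda=64/\theta,\qquad\Lambda=\frac{4R\lambda n^2H^{c_1}}{\sigma\theta}. \tag{19}$$

Let $G$ and $Q$ be independent layered matrices. Independently of them, let $\xi_i$, $i\in\mathcal I$, be independent variables with density $e^{-|\xi|}/2$. Define

$$\Phi x=(x,\Lambda Gx)\in\mathbb R^{2n},\qquad A=I+\Lambda^2G^2+\lambda Q,$$

$$f(x)=\tfrac12\langle x,Ax\rangle-\langle e_1,x\rangle+\sigma\sum_i\xi_i\phi_i(\Phi x), \tag{20}$$

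where $\phi_i$ is the family from Lemma 3. Then $f(0)=0$ and $\nabla f(0)=-e_1$.

Let $v_0$ be the projection of $e_1$ onto $\ker G\cap\ker Q$. Let $\mathcal G$ be the event that

$$G\text{ and }Q\text{ are tame},\qquad\max_i|\xi_i|\le2H^{c_1},\qquad\|v_0\|^2\ge1/2.$$

The second requirement fails with probability at most $|\mathcal I|e^{-2H^{c_1}}\le1/n$. The common kernel is a uniformly distributed subspace of dimension at least $3n/4$. Hence $\|v_0\|^2$ has a beta distribution with mean at least $3/4$ and variance $O(1/n)$. It follows that $\mathbb P(\mathcal G)=1-O(1/n)$.

On $\mathcal G$, the Hessian of the last term in (20) lies between $\pm2H^{-2}\Phi^T\Phi$, by (14). Since $\Phi^T\Phi\preceq A$ and $2H^{-2}\le\varepsilon$, condition (2) holds.

Since $\theta=n^{-40-60J}$, we have

$$\|A\|\le1+4R^2\Lambda^2+2R\lambda\le n^{O(\log n)}(B/\varepsilon)^{O(1)},$$

which is at most $K$ for large $C_0$. Finally, $Av_0=v_0$, so $f(v_0/2)\le-\frac5{16}\|v_0\|^2\le-\frac18$.

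Thus $f\in\mathcal F(K,\varepsilon)$ on $\mathcal G$. The required distribution is the law of $f$ conditioned on $\mathcal G$. Below we work with the unconditioned law.

*Step 2: success produces an approximate null vector of $Q$.* On $\mathcal G$, a successful output satisfies $f(\hat x)\le-1/16$. By (2),

$$\tfrac14\langle\hat x,A\hat x\rangle\le f(\hat x)+\|\hat x\|\le\|\hat x\|-\tfrac1{16}.$$

Hence $\|\hat x\|\ge1/16$ and $\lambda\langle\hat x,Q\hat x\rangle\le4\|\hat x\|\le64\|\hat x\|^2$. That is,

$$\hat x\ne0,\qquad\langle\hat x,Q\hat x\rangle\le\theta\|\hat x\|^2. \tag{21}$$

*Step 3: two blocks of queries contain few approximate null directions of $G$.* Divide the run into $r=\lceil T/w\rceil$ consecutive blocks of at most $w=\lfloor m/4\rfloor$ queries. Put

$$k=\Big\lceil\frac{8S}{h\log n}\Big\rceil.$$

Then $k=O(S/n)$, and both $m$ and $w$ are of order $n/\log n$. Thus (18), with $c_0$ small enough, gives

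$$r^2k+1\le2kT^2/w^2+2k+1\le m. \tag{22}$$

A *path* is a sequence of states $\pi=(z_1,\dots,z_{T+1})$. It determines all query points and the output. Let $\mathcal U_{ij}$ be the span of its query points in blocks $i$ and $j$, where $i=j$ is allowed. Call the path *$G$-poor* if $\nu_G(\mathcal U_{ij})<k$ for all $i,j$.

Fix $Q$ and $\xi$. One evaluation of $f$ and $\nabla f$ can be carried out with two products with $G$. The product $Gx$ gives $\Phi x$ and $f(x)$. One more product gives all the terms of the gradient that have $G$ as their left factor.

Therefore, running blocks $i$ and $j$ from two prescribed states is a rule with at most $4w\le m$ products, whose arguments include all the query points. Apply (11) to each pair of blocks and each pair of starting states. Since $n^{-hk/2}\le2^{-4S}$, we obtain

$$\mathbb P(G\text{ is tame and the actual path is not }G\text{-poor})\le r^2\,2^{2S}\cdot32J\,2^{-4S}\le1/n. \tag{23}$$

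*Step 4: a poor path depends on $Q$ essentially only through a small subspace.* Fix a tame $G$ and a $G$-poor path $\pi$. Let $\mathcal N_{ij}\subset\mathcal U_{ij}$ be spanned by the eigenvectors, with eigenvalues at most $\theta$, of the compression of $G$ to $\mathcal U_{ij}$. Put

$$\mathcal U=\operatorname{span}\{\hat x\}+\sum_{i,j}\mathcal N_{ij}.$$

This space depends only on $G$ and $\pi$. By (22), its dimension is at most $m$.

Put $x_0=0$. Every difference $v=x_s-x_t$ belongs to some $\mathcal U_{ij}$. Projecting $Gv$ onto that space shows that $\|Gv\|\ge\theta\operatorname{dist}(v,\mathcal N_{ij})$. Consequently,

$$\operatorname{dist}(x_s-x_t,\mathcal U)\le\frac{\|\Phi x_s-\Phi x_t\|}{\Lambda\theta}. \tag{24}$$

For any symmetric $Q'$, let $p(\pi\mid Q')$ be the probability over $\xi$ that the method follows $\pi$ when $Q$ is replaced by $Q'$ in (20). Let $P$ be the orthogonal projector onto $\mathcal U^\perp$. We claim that, whenever $\|Q'\|\le4R$,

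$$e^{-1}p(\pi\mid Q')\le p(\pi\mid Q'-PQ'P)\le e\,p(\pi\mid Q'). \tag{25}$$

Put $\Delta=\lambda PQ'P$. By (24),

$$\|\Delta(x_s-x_t)\|\le\gamma\|\Phi x_s-\Phi x_t\|,\qquad\gamma=\frac{4R\lambda}{\Lambda\theta}.$$

Omit repeated points and set $y_t=\Phi x_t$. These points are $2^{-B}$-separated in the maximum norm. They lie in $[-2^H,2^H]^{2n}$, since $B\le H/n$ and $\log(2R\Lambda\sqrt n)=O(\log^2H)$.

Let $\ell_t$ be the affine Taylor polynomial of $\frac12\langle x,\Delta x\rangle$ at $x_t$, regarded as a function of the first $n$ coordinates of $y$. Then

$$\nabla\ell_s-\nabla\ell_t=(\Delta(x_s-x_t),0),\qquad\ell_s(y_s)-\ell_t(y_s)=\tfrac12\langle x_s-x_t,\Delta(x_s-x_t)\rangle.$$

So (15) holds. Lemma 3 provides $\upsilon$ such that $\sum_i\upsilon_i\phi_i(\Phi x)$ and $\frac12\langle x,\Delta x\rangle$ have the same value and gradient at every $x_t$. By (19),

$$\|\upsilon\|_1\le\gamma n^2H^{c_1}=\sigma.$$

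The parameters $(Q',\xi)$ and $(Q'-PQ'P,\ \xi+\upsilon/\sigma)$ therefore produce identical answers at all query points of $\pi$. By (3), the method follows $\pi$ for one of them exactly when it does so for the other. Translation by $\upsilon/\sigma$ changes the density of $\xi$ by a factor between $e^{-1}$ and $e$. This proves (25).

*Step 5: summation over paths.* Keep $G$ fixed and tame. Consider a $G$-poor path $\pi$ with nonzero output, and let $U$ be an orthonormal basis of its space $\mathcal U$. The matrix $Q'-PQ'P$ is a linear function of $Q'U$. We may therefore write

$$p(\pi\mid Q'-PQ'P)=\varphi(Q'U)$$

for a Borel function $\varphi\ge0$.

Condition (21) implies $\nu_Q(\mathcal U)\ge1$. Since $Q$ is independent of $G$, we can apply (25), then (12) for $Q$, and then (25) again:

$$\begin{aligned}
\mathbb P\big(\text{the path is }\pi,\ Q\text{ is tame, (21) holds}\ \big|\ G\big)
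&\le e\,\mathbb E\big[\varphi(QU)\,\mathbf 1\{Q\text{ is tame},\ \nu_Q(\mathcal U)\ge1\}\big]\\
&\le e\int\varphi(Q'U)\,d\mu(Q')\\
&\le e^2\int p(\pi\mid Q')\,d\mu(Q').
\end{aligned}$$

The measure $\mu$ is the same for all paths, and $\sum_\pi p(\pi\mid Q')=1$ for every $Q'$. Summing over the $G$-poor paths gives at most $e^2/n$.

Together with Step 2 and (23), this shows that

$$\mathbb P(\mathcal G\text{ holds and the method succeeds})\le(1+e^2)/n.$$

Division by $\mathbb P(\mathcal G)=1-O(1/n)$ completes the proof. □

**Corollary 1.** *Let $\varepsilon=1/n$, $\log^3n\le B\le n^2$ and $K=n^{C\log n}$, with a sufficiently large absolute constant $C$. Fix $0<\delta\le1$ and $a\ge0$. For large $n$, consider methods that succeed with probability at least $1/2$ on every function in $\mathcal F(K,\varepsilon)$.*

*(1) With $O(n^2\log^4n)$ bits, $O(n\log^2n)$ evaluations suffice.*

*(2) With $n^{2-\delta}$ bits, $\Omega(n^{1+\delta/2}/\log^{3/2}n)$ evaluations are necessary.*

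*(3) A method using at most $n\log^an$ evaluations needs $\Omega(n^2/\log^{2a+3}n)$ bits.*

**Proof of Corollary 1.** We have $\log K=O(\log^2n)$, so statement (1) follows from Theorem 1. Condition (17) holds for large $C$, and statements (2) and (3) follow from (18). □

On this class, an estimate of the form (1) promises success in $O(n\log^2n)$ iterations. If an iteration, including its line search, uses polylogarithmically many evaluations on the grid, statement (3) forces nearly quadratic memory. In particular, a method that stores polylogarithmically many vectors with entries of polylogarithmic length needs $n^{3/2-o(1)}$ evaluations, whatever its update formulas.

## 6. Conclusions

The subgradient method of [1] removes a linear background in a nearly linear number of iterations by storing a metric matrix. We have shown that, at finite precision, every method that does so in a nearly linear number of evaluations must store as much information as such a matrix, up to logarithmic factors. This holds for randomized methods with exact values and gradients, and for infinitely differentiable functions whose Hessians vary by an arbitrarily small relative amount.

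The proof requires $\varepsilon>0$, a finite query precision $B$, and the quasipolynomial condition number (17). It does not cover exactly quadratic functions or polynomial condition numbers. It determines the memory needed for a nearly linear number of evaluations, but we do not claim that the bound $n^2/\sqrt S$ is optimal for smaller memory.
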